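\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EI}{\mathbb{E}_{\mathcal I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Block Bootstrap Inference in Panel SVARs:\\
A Disproof and a Short Corrected Proof}
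\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
Empting, \"Ozt\"urk, Maxand and Wagner (2026) state that a residual-based
moving-block bootstrap which resamples both individuals and periods is
consistent for mean-group estimators in panel SVARs. We show that this theorem
is false. Under its assumptions, the Kolmogorov distance that is claimed to
vanish exceeds $1/8$ with probability tending to one. With equal error
covariances, the bootstrap triples the variance of the covariance estimator. We
then prove the intended conclusion for temporal resampling and for a modified
joint scheme, provided that the proxies have mean zero or the residuals are not
recentered. No cumulant or near-homogeneity condition is needed. The proofs
condition on the resampled indices and rest on one elementary limit theorem for
weighted sums, which also yields the central limit theorem for the estimators.
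\end{abstract}
\hrule

\section{Introduction}

The moving-block bootstrap of K\"unsch (1989) is a standard tool for vector
autoregressive (VAR) models with uncorrelated but dependent errors. Its
residual-based version was justified for a single VAR by Br\"uggemann, Jentsch
and Trenkler (2016) and for proxy SVARs by Jentsch and Lunsford (2022). In
single-equation panels, Gon\c{c}alves (2011) and Higgins and Jochmans (2025)
resample blocks of complete cross-sections, while Hounkannounon (2008) resamples
both dimensions in models with random effects. Empting, \"Ozt\"urk, Maxand and
Wagner (2026, henceforth E\"OMW) take the residual-based approach to mean-group
(MG) estimation (Pesaran and Smith, 1995) of heterogeneous panel SVARs. They
state a central limit theorem (CLT, their Theorem~2.1) and, as their main
result, the consistency of joint resampling in both dimensions (their
Theorem~3.1).

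Joint resampling is a block version of the \textit{pigeonhole bootstrap}
(McCullagh, 2000; Owen, 2007). For a sample mean, this bootstrap is known to
count the idiosyncratic variance three times; see Owen (2007, Corollary~1), Owen
and Eckles (2012), and Menzel (2021). The excess is harmless when individual or
time effects dominate the variance. A mixing condition in both dimensions, as
imposed by E\"OMW, excludes such effects.

\textbf{Objective.} Our aim was a simpler proof of Theorem~3.1 of E\"OMW. No
proof can be given, because that theorem is false as stated. We establish the
following instead.
\begin{itemize}
\item The joint scheme is inconsistent under the very hypotheses of that theorem
(Theorem~\ref{th:false}). A Gaussian \textit{iid.} panel is a counterexample.
\item Its conclusion holds if the cross-sectional draw is dropped or suitably
modified (Theorem~\ref{th:true}), subject to side conditions on the proxies that
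we state explicitly. On the way, we give a short proof of the CLT at the mixing
rate that E\"OMW assume (Theorem~\ref{th:clt}).
\end{itemize}
The simplification comes from conditioning on the resampled indices rather than
on the data. Each bootstrap statistic then becomes a weighted sum of the
original random field, and each remainder is controlled by a second moment. We
need no limit theory for near-epoch dependent fields or exchangeable arrays, no
spectral condition, and no inverse moments of sample covariance matrices. Beyond
textbook probability, we quote only two covariance inequalities.

The individual devices are not ours. Conditioning on bootstrap weights appears
in Cs\"org\H{o}, Martsynyuk and Nasari (2012). The passage to conditional laws
through two independent replicates goes back to Hoeffding (1952); see B\"ucher
and Kojadinovic (2019). We also use the blocking method of Bernstein (1927) and
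moment bounds that count largest gaps, as in Doukhan and Louhichi (1999).

Section~\ref{sec:pvar} sets out the model and the CLT. Section~\ref{sec:boot}
contains the bootstrap results, Section~\ref{sec:mc} compares them with the
simulations of E\"OMW, and Section~\ref{sec:end} concludes. All proofs are in
Appendix~\ref{app}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm and
$\|\cdot\|_q$ for the $L^q$-norm. For series $v,w$ indexed by $t=1,\ldots,T$,
let $\ip vw=T^{-1}\sum_tv_tw_t'$ and $\|v\|_T^2=\operatorname{tr}\ip vv$. Sites
$n=(i,t)$ carry the supremum metric. The distribution function of
$\mathcal N(0,V)$ is $\Phi_V$, with $\Phi=\Phi_1$. Constants in $\lesssim$ and
$O(\cdot)$ do not depend on $N$, $T$, the block sizes, or any index.

\section{Panel vector autoregression}\label{sec:pvar}

\subsection{Model}
For $i=1,\ldots,N$, the $K$-variate series $y_{it}$ follows
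\[
y_{it}=A_iz_{it}+u_{it},\qquad z_{it}=(y_{i,t-1}',\ldots,y_{i,t-p}')',
\]
and $m_{it}$ is a vector of $L$ proxies. With the companion matrix $\bA_i$ and
$J=(I_K,0,\ldots,0)'$, we have $z_{i,t+1}=\bA_iz_{it}+Ju_{it}$. Put
$C_{ih}=\bA_i^{h-1}J$ and $x_{it}=(u_{it}',m_{it}')'$.

\begin{assumption}[Stable panel VAR]\label{as:var}
There are $C<\infty$ and $\rho\in(0,1)$ such that $|\bA_i^h|\le C\rho^h$ and
$z_{it}=\sum_{h\ge1}C_{ih}u_{i,t-h}$. The errors satisfy $\E u_{it}=0$ and
$\E u_{it}u_{is}'=\Sigma_i\mathbf 1\{s=t\}$, where
$\lambda_{\min}(\Sigma_i)\ge1/C$.
\end{assumption}

\begin{assumption}[Mixing and moments]\label{as:mix}
Each $(x_{it})_{t\in\mathbb Z}$ is strictly stationary. For some $\delta>0$ and
$\gamma>4(2+\delta)/\delta$, we have $\|x_{it}\|_{4(2+\delta)}\le C$, and the
strong mixing coefficient between the values of $x$ on disjoint finite sets of
sites $U_1,U_2$ is at most $C(\#U_1+\#U_2)\dist(U_1,U_2)^{-\gamma}$.
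\end{assumption}

These are Assumptions~2.1(i)--(iii) and 2.4(i)--(ii) of E\"OMW in reduced form,
with uniform stability and uniform full rank spelled out. The law of $x$ may
vary with $(N,T)$ if the constants do not. As in their Appendix~C.1, the target
is the average parameter of the realized individuals. Accordingly, we hold the
parameters fixed.

\subsection{Estimation}
Let $\theta_i$ stack $\beta_i=\vc A_i$, $\sigma_i=\vech\Sigma_i$ and
$\varphi_i=\vc(\chol(\Sigma_i)^{-1}\E u_{it}m_{it}')$, and let
$\theta=N^{-1}\sum_i\theta_i$. Least squares gives $\widehat A_i$ and residuals
$\widehat u_{it}$. The estimator $\widehat\theta_i$ uses $\widehat A_i$,
$\ip{\widehat u_i}{\widehat u_i}$ and $\ip{\widehat u_i}{m_i}$, and the MG
estimator is $\bar\theta=N^{-1}\sum_i\widehat\theta_i$, with blocks
$\bar\beta,\bar\sigma,\bar\varphi$. The infeasible version $\tilde\theta$ uses
$u_{it}$ instead of $\widehat u_{it}$ in the last two blocks.

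Both are smooth functions of one moment matrix per individual. Put
$w_{it}=(z_{it}',u_{it}',m_{it}')'$ and $M_i=\E w_{it}w_{it}'$. For a symmetric
matrix $M$ partitioned in the same way, let $\Delta_M=M_{uz}M_{zz}^{-1}$,
$\Sigma_M=M_{uu}-\Delta_MM_{zu}$, and
\[
g(M)=\Big(\vc\Delta_M,\ \vech\Sigma_M,\
\vc\big[\chol(\Sigma_M)^{-1}(M_{um}-\Delta_MM_{zm})\big]\Big).
\]
Then
\begin{equation}\label{eq:g}
\widehat\theta_i-\theta_i=g(\ip{w_i}{w_i})-g(M_i).
\end{equation}
The same holds for the summands of $\tilde\theta$ with the map $\tilde g$ that
sets $\Delta_M=0$ in the last two components.

\subsection{Asymptotic inference}
All limits are taken as $T\to\infty$ with $N/T\to0$. Define
\[
\psi_{it}=Dg(M_i)[w_{it}w_{it}'-M_i],\qquad
V_{NT}=\Var\Big((NT)^{-1/2}\sum_{i,t}\psi_{it}\Big),
\]
and define $\tilde\psi_{it}$ and $\tilde V_{NT}$ likewise from $\tilde g$. The
$\sigma$-block of both $\psi_{it}$ and $\tilde\psi_{it}$ is
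$\psi^\sigma_{it}=\vech(u_{it}u_{it}'-\Sigma_i)$. We write $V^\sigma_{NT}$ for
the corresponding block of $V_{NT}$.

\begin{theorem}[CLT for MG estimators]\label{th:clt}
Under Assumptions~\ref{as:var} and \ref{as:mix}, $V_{NT}$ and $\tilde V_{NT}$
are bounded. If $V_{NT}\to V$, then
$\sqrt{NT}(\bar\theta-\theta)\dto\mathcal N(0,V)$. If $\tilde V_{NT}\to\tilde V$,
then $\sqrt{NT}(\tilde\theta-\theta)\dto\mathcal N(0,\tilde V)$. If
$\E z_{it}m_{it}'=0$ for all $i$, then
$\sqrt{NT}(\bar\theta-\tilde\theta)\pto0$.
\end{theorem}

\textbf{Remark 2.1.} This covers Theorem~2.1 and Corollary~2.1 of E\"OMW, with
the covariance expressed through the linearized summands and its convergence
made explicit. Their proof invokes Jenish and Prucha (2012) under a summability
condition which, for polynomial mixing, requires $\gamma>4+4(2+\delta)/\delta$.
The proof in Appendix~\ref{app:clt} works at the assumed rate.

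\section{Bootstrap inference for panel SVARs}\label{sec:boot}

\subsection{Residual-based panel-block bootstrap}
We restate the procedure of E\"OMW with block sizes $b=b_{(t)}$ and $b_{(i)}$.

\begin{algorithm}[Panel-block bootstrap]\label{alg}\leavevmode
\begin{enumerate}[label=\textbf{Step \arabic*},align=left]
\item Compute $\widehat A_i$ and $\widehat u_{it}$ for every individual.
\item Draw $T^\circ=\lceil T/b\rceil$ independent starts $t_r^\circ$ uniformly
from $\{0,\ldots,T-b\}$. Concatenate the blocks
$(t_r^\circ+1,\ldots,t_r^\circ+b)$ and keep the first $T$ entries
$\tau(1),\ldots,\tau(T)$. Independently, form $k(1),\ldots,k(N)$ from circular
blocks of length $b_{(i)}$ with independent uniform starts modulo $N$.
\item With $s(t)\in\{1,\ldots,b\}$ the position of $t$ in its block, set
$m_{it}^*=m_{k(i),\tau(t)}$ and recenter the residuals by
\[
u_{it}^*=\widehat u_{k(i),\tau(t)}
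-\frac1{T-b+1}\sum_{r=0}^{T-b}\widehat u_{k(i),r+s(t)}.
\]
\item Generate $y_{it}^*=\widehat A_iz_{it}^*+u_{it}^*$ from $z_{i1}^*=z_{i1}$.
\item Re-estimate to obtain $\widehat\theta_i^*$ and their mean $\bar\theta^*$.
\end{enumerate}
\end{algorithm}

This is the \textit{joint scheme}. The \textit{temporal scheme} fixes $k(i)=i$,
and we denote its individual estimates by $\widehat\theta_i^\dagger$.

\subsection{Asymptotic bootstrap theory}
Let $P^*$ and $E^*$ be conditional on the data. For a bootstrap statistic $X^*$
and a sample statistic $X$, put
\[
d_K(X^*,X)=\sup_x\big|P^*(X^*\le x)-\P(X\le x)\big|.
\]
We use the block conditions
\[
\text{(B1)}\quad b\to\infty,\ \ b/T\to0,\qquad\qquad
\text{(B2)}\quad b_{(i)}\to\infty,\ \ b_{(i)}/N\to0.
\]
Theorem~3.1 of E\"OMW asserts for the joint scheme that
\begin{equation}\label{eq:claim}
d_K\Big(\sqrt{NT}(\bar\theta^*-\bar\theta),\
\sqrt{NT}(\tilde\theta-\theta)\Big)\pto0.
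\end{equation}
Its hypotheses include Assumptions~\ref{as:var} and \ref{as:mix}, (B1), (B2), and
a non-degeneracy condition that implies
$\liminf\lambda_{\min}(V^\sigma_{NT})>0$. It further assumes structural
identification conditions, summable cumulants up to order eight, nearly equal
$\Sigma_i$, and $b_{(i)}b^3/T\to0$. The next theorem holds with or without these
further conditions.

\begin{theorem}[Inconsistency of the joint scheme]\label{th:false}
Suppose Assumptions~\ref{as:var} and \ref{as:mix}, (B1), (B2), and
$\liminf\lambda_{\min}(V^\sigma_{NT})>0$.
\begin{enumerate}[label=(\roman*)]
\item The distance in Eq.~\eqref{eq:claim} exceeds $1/8$ with probability
tending to one. The same is true with $\bar\theta$ in place of $\tilde\theta$.
\item If the $\Sigma_i$ are equal and $V^\sigma_{NT}\to V^\sigma$, then
\[
\sup_x\Big|P^*\big(\sqrt{NT}(\bar\sigma^*-\bar\sigma)\le x\big)
-\Phi_{3V^\sigma}(x)\Big|\pto0,
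\]
whereas the sampling limit is $\mathcal N(0,V^\sigma)$.
\end{enumerate}
\end{theorem}

\textbf{Remark 3.1.} The hypotheses of E\"OMW can all be met. Take $K=2$,
$p=L=1$, $A_i=0$, and $m_{it}=u_{it,1}+\xi_{it}$, where $(u_{it}',\xi_{it})'$ is
\textit{iid.}\ $\mathcal N(0,I_3)$ over all sites. Let $N=b^2$, $T=b^6$ and
$b_{(i)}=b\to\infty$. The mixing, cumulant, proxy, homogeneity and rate
conditions are immediate. The vector $\psi_{it}=\tilde\psi_{it}$ is an
invertible linear transform of $\vc(u_{it}u_{i,t-1}')$,
$\vech(u_{it}u_{it}'-I_2)$ and $u_{it}\xi_{it}$. These are uncorrelated with each
other and across sites, so $V_{NT}$ is constant and positive definite. In this
homogeneous example, realized and population targets coincide.

\textbf{Remark 3.2.} Let $\kappa_i$ and $\omega_t$ count how often individual
$i$ and period $t$ are drawn. In the linear part of $\bar\sigma^*-\bar\sigma$,
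site $(i,t)$ has the weight
\[
\kappa_i\omega_t-1=(\kappa_i-1)+(\omega_t-1)+(\kappa_i-1)(\omega_t-1).
\]
The three terms are asymptotically uncorrelated, and each has limiting variance
one. Step~(A) in Appendix~C.2 of E\"OMW evaluates only the covariance of a
bootstrap block with itself. The error lies in passing over the pairs of blocks
that share just their individuals or just their periods, since each of these two
classes contributes the same amount again.

The intended conclusion can be recovered in two ways.

\begin{theorem}[Consistency of the repaired schemes]\label{th:true}
Suppose Assumptions~\ref{as:var} and \ref{as:mix}, (B1), and
$\liminf\lambda_{\min}(V_{NT})>0$. Suppose also that $\E m_{it}=0$ for all $i$,
or that the recentering in \textbf{Step~3} is omitted. Then
\[
d_K\big(X^*,\sqrt{NT}(\bar\theta-\theta)\big)\pto0
\]
for each of the statistics
\begin{enumerate}[label=(\roman*)]
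\item $X^*=\sqrt{T/N}\,\sum_i(\widehat\theta_i^\dagger-\widehat\theta_i)$,
\item $X^*=\sqrt{T/(2N)}\,\sum_i
(\widehat\theta_{k(i)}^\dagger-\widehat\theta_{k(i)})$, if (B2) holds as well.
\end{enumerate}
If $\E z_{it}m_{it}'=0$ for all $i$, then $\tilde\theta$ may replace $\bar\theta$
in the sampling law.
\end{theorem}

\textbf{Remark 3.3.} Part~(i) gives Eq.~\eqref{eq:claim} for the temporal
scheme. It allows cross-sectional dependence, a case that Remark~3.5 of E\"OMW
leaves open, and unequal $\Sigma_i$. Part~(ii) retains both draws. There, the
coefficients and initial values move together with the residuals, and the
replicate is centered at the resampled MG estimate and divided by $\sqrt2$. The
delta method carries both parts over to impulse responses that are continuously
differentiable in $\theta$, when $\theta$ converges and the limiting derivative
has full row rank.

\textbf{Remark 3.4.} E\"OMW do not state the two side conditions on the proxies.
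The first disposes of the product of the recentering term with $\E m_{it}$. The
second makes $\psi_{it}$ and $\tilde\psi_{it}$ equal, and it is not needed for
the feasible estimator $\bar\theta$. Theorem~\ref{th:false} uses neither.

\section{Monte Carlo evidence}\label{sec:mc}
The simulations reported by E\"OMW already display the inflation.
Table~\ref{tab} collects their mean lengths of 90\% intervals for the impact
responses under \textit{iid.}\ shocks (their Table~2) and the simulated 90\% range
of the estimator (their Table~App.1). The ratio of joint to temporal length is
close to $\sqrt3\approx1.73$ at all four sample sizes, and the temporal length is
the one near the simulated range. Their design includes an intercept and bias
corrections, so this comparison is an illustration only.

\begin{table}[ht]
\centering
\caption{Lengths $(\times100)$ at $h=0$ in scenario SN1 of E\"OMW}\label{tab}
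\begin{tabular}{lrrrr}
\toprule
$(N,T)$ & $(20,100)$ & $(20,500)$ & $(100,100)$ & $(100,500)$\\
\midrule
Simulated range & 29.9 & 13.2 & 13.7 & 6.0\\
Temporal scheme & 28.2 & 12.1 & 12.5 & 5.4\\
Joint scheme & 49.9 & 20.9 & 21.5 & 9.3\\
Joint / temporal & 1.77 & 1.73 & 1.72 & 1.72\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
Under mixing in both dimensions, the joint panel-block bootstrap is
inconsistent, while resampling the periods alone is enough. We have not
determined the law of the joint scheme for the blocks $\beta$ and $\varphi$,
which the disproof does not require. Our consistency result concerns the average
parameter of the realized panel. It does not cover population means of random
parameters, which carry an additional source of variation.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bernstein, S. (1927): ``Sur l'extension du th\'eor\`eme limite du calcul
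des probabilit\'es aux sommes de quantit\'es d\'ependantes,''
\textit{Mathematische Annalen}, 97, 1--59.
\item Br\"uggemann, R., C. Jentsch, and C. Trenkler (2016): ``Inference in VARs
with conditional heteroskedasticity of unknown form,'' \textit{Journal of
Econometrics}, 191, 69--85.
\item B\"ucher, A. and I. Kojadinovic (2019): ``A note on conditional versus
joint unconditional weak convergence in bootstrap consistency results,''
\textit{Journal of Theoretical Probability}, 32, 1145--1165.
\item Cs\"org\H{o}, M., Y. Martsynyuk, and M. Nasari (2012): ``Another look at
bootstrapping the Student $t$-statistic,'' arXiv:1209.4089.
\item Doukhan, P. (1994): \textit{Mixing: Properties and Examples}, Springer.
\item Doukhan, P. and S. Louhichi (1999): ``A new weak dependence condition and
applications to moment inequalities,'' \textit{Stochastic Processes and their
Applications}, 84, 313--342.
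\item Empting, L., S. \"Ozt\"urk, S. Maxand, and K. Wagner (2026): ``Inference in
panel SVARs with two-way dependence,'' arXiv:2610.11898.
\item Gon\c{c}alves, S. (2011): ``The moving blocks bootstrap for panel linear
regression models with individual fixed effects,'' \textit{Econometric Theory},
27, 1048--1082.
\item Higgins, A. and K. Jochmans (2025): ``Inference in dynamic models for panel
data using the moving block bootstrap,'' arXiv:2502.08311.
\item Hoeffding, W. (1952): ``The large-sample power of tests based on
permutations of observations,'' \textit{Annals of Mathematical Statistics}, 23,
169--192.
\item Hounkannounon, B. (2008): ``Bootstrap for panel regression models with
random effects,'' working paper, Universit\'e de Montr\'eal.
\item Jenish, N. and I. R. Prucha (2012): ``On spatial processes and asymptotic
inference under near-epoch dependence,'' \textit{Journal of Econometrics}, 170,
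178--190.
\item Jentsch, C. and K. G. Lunsford (2022): ``Asymptotically valid bootstrap
inference for proxy SVARs,'' \textit{Journal of Business \& Economic
Statistics}, 40, 1876--1891.
\item K\"unsch, H. R. (1989): ``The jackknife and the bootstrap for general
stationary observations,'' \textit{Annals of Statistics}, 17, 1217--1241.
\item McCullagh, P. (2000): ``Resampling and exchangeable arrays,''
\textit{Bernoulli}, 6, 285--301.
\item Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more
dimensions,'' \textit{Econometrica}, 89, 2143--2188.
\item Owen, A. B. (2007): ``The pigeonhole bootstrap,'' \textit{Annals of Applied
Statistics}, 1, 386--411.
\item Owen, A. B. and D. Eckles (2012): ``Bootstrapping data arrays of arbitrary
order,'' \textit{Annals of Applied Statistics}, 6, 895--927.
\item Pesaran, M. H. and R. Smith (1995): ``Estimating long-run relationships
from dynamic heterogeneous panels,'' \textit{Journal of Econometrics}, 68,
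79--113.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Detailed proofs of asymptotic results}\label{app}

The proofs use four lemmas, which are proved in Appendix~\ref{app:aux}
independently of the theorems. The symbols $O_p$ and $o_p$ refer to the joint
law of the data and the \textit{draw} $\mathcal I=(\tau,k)$, and $\EI$ is
conditional on the draw. Estimators may be defined arbitrarily where a sample
moment matrix is singular.

Call an array $(X_i)_{i\le N}$ \textit{small} if $N^{-1}\sum_i|X_i|^2=O_p(1/T)$,
and \textit{negligible} if $N^{-1}\sum_i|X_i|=O_p(1/T)$. For series, read
$\|\cdot\|_T$ in place of $|\cdot|$. Write $X_i\approx Y_i$ if the difference is
negligible. We use the following rules throughout.
\begin{itemize}
\item Since $N/T\to0$, a small array has $\max_i|X_i|=o_p(1)$. A negligible array
is small and has $\sqrt{T/N}\sum_i|X_i|=o_p(1)$.
\item A product of two small arrays is negligible. Factors whose maximum over $i$
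is $O_p(1)$ preserve both properties.
\item If $X$ does not depend on $k$, both properties pass to $(X_{k(i)})$. This
is Markov's inequality, because each $k(i)$ is uniform.
\end{itemize}

\subsection{Proof of Theorem \ref{th:clt}}\label{app:clt}
The matrix $[C_{i1}:\ldots:C_{ip}]$ is bounded and block triangular with identity
blocks on the diagonal. Hence
\begin{equation}\label{eq:Gamma}
\Gamma_{ik}=\sum_{h\ge1}C_{ih}\Sigma_kC_{ih}'\quad\text{satisfies}\quad
\inf_{i,k}\lambda_{\min}(\Gamma_{ik})>0.
\end{equation}
Since $M_{i,zz}=\Gamma_{ii}$, $M_{i,uz}=0$ and $M_{i,uu}=\Sigma_i$, the maps $g$
and $\tilde g$ have bounded first and second derivatives within a fixed distance
of every $M_i$. By Lemma~\ref{lem:mom}(i), $\ip{w_i}{w_i}-M_i$ is small and the
variances are bounded. A Taylor expansion of Eq.~\eqref{eq:g} gives
\begin{equation}\label{eq:lin}
\widehat\theta_i-\theta_i\approx\frac1T\sum_t\psi_{it}.
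\end{equation}
In particular, $\Delta_i=\widehat A_i-A_i$ is small. Lemma~\ref{lem:clt} and the
Cram\'er--Wold device now give the CLT, and the same argument applies to
$\tilde g$. If $M_{i,zm}=0$, then $Dg(M_i)=D\tilde g(M_i)$, which gives the last
claim. \hfill$\square$

\subsection{Proof of Theorem \ref{th:false}}\label{app:false}

\paragraph{The draw}
Take $T$ so large that $T-b+1\ge T/2$. Each count $\omega_t=\#\{s:\tau(s)=t\}$
and $\kappa_i=\#\{j:k(j)=i\}$ is a sum of independent indicators, one per block,
with total mean at most two. Therefore
\begin{equation}\label{eq:exp}
\E e^{\omega_t}+\E e^{\kappa_i}\lesssim1.
\end{equation}
For $s\ne t$, the event $\tau(s)=\tau(t)$ is impossible within a block and has
probability at most $2/T$ across blocks. Thus
\begin{equation}\label{eq:D}
D=\frac1T\sum_{t=1}^T\sum_{h=1}^{t-1}\rho^h\,\mathbf 1\{\tau(t)=\tau(t-h)\}
=O_p(1/T).
\end{equation}

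\paragraph{Linear series}
Define resampling, recentering and filtering operators by
\[
(Sv)_t=v_{\tau(t)},\qquad
(\bar Sv)_t=\frac1{T-b+1}\sum_{r=0}^{T-b}v_{r+s(t)},\qquad
(H_iv)_t=\sum_{h=1}^{t-1}C_{ih}v_{t-h}.
\]
Young's convolution inequality gives $\|H_iv\|_T\lesssim\|v\|_T$. A
\textit{linear series} has the form $v_{it}=\sum_{s\in\mathbb Z}\Lambda_{its}x_{is}$,
$t\le T$, where the coefficients are determined by the draw and
$\sum_s|\Lambda_{its}|\lesssim1$. Its \textit{size} is given by
\[
\varepsilon(v)^2=\max_i\frac1T\sum_s\Big(\sum_t|\Lambda_{its}|\Big)^2 .
\]
It is \textit{centered} if it involves only coordinates of $x$ with mean zero. It
is \textit{flat} if, in addition,
$|\Lambda_{its}|\lesssim T^{-1}\mathbf 1\{1\le s\le T\}$. Applying $H_i$
preserves these properties and increases the size by at most a constant factor.

The series $\bar Su_i$ is flat. Young's inequality gives
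$\varepsilon(Sw)^2\lesssim T^{-1}\sum_t\omega_t^2=O_p(1)$. By
Lemma~\ref{lem:mom}(i), the arrays $\bar Su_i$, $\bar Sz_i$ and
\begin{equation}\label{eq:R1}
R_{1i}=\ip{Sw_i}{Sw_i}-M_i=\frac1T\sum_t\omega_t(w_{it}w_{it}'-M_i)
\end{equation}
are small. In particular, $\max_i\|Sw_i\|_T=O_p(1)$.

\paragraph{(a) The bootstrap errors}
Abbreviate $k=k(i)$. Since $\widehat u_k=u_k-\Delta_kz_k$,
\[
u_i^*=Su_k-\bar Su_k-\Delta_kSz_k+\Delta_k\bar Sz_k .
\]
Hence $u_i^*-Su_k$ is small. Consider the cross terms with $Su_k$. The term
$\ip{\bar Su_k}{Su_k}$ is negligible by Lemma~\ref{lem:series}(ii). The term
$\Delta_k\ip{Sz_k}{Su_k}$ is negligible because $\ip{Sz_k}{Su_k}$ is a block of
$R_{1k}$. Finally, $\Delta_k\bar Sz_k$ is itself negligible. Thus
\begin{equation}\label{eq:uu}
\ip{u_i^*}{u_i^*}\approx\ip{Su_k}{Su_k}.
\end{equation}

\paragraph{(b) Re-estimation does not matter}
Put $\zeta_i=H_iSu_k$. As the errors are white noise,
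\[
\EI\ip{Su_k}{\zeta_i}=O(D),\qquad
\EI\ip{\zeta_i}{\zeta_i}=\Gamma_{ik}+O(D+1/T).
\]
By Lemma~\ref{lem:series}(i), applied to one individual at a time, both inner
products differ from these means by small arrays. In particular,
$\max_i\|\zeta_i\|_T=O_p(1)$. The recursion in \textbf{Step~4} reads
\[
z_{it}^*=\bA_i^{t-1}z_{i1}+\big(H_i(u_i^*+\Delta_iz_i^*)\big)_t,
\]
so that
\[
\|z_i^*-\zeta_i\|_T\lesssim T^{-1/2}|z_{i1}|+\|u_i^*-Su_k\|_T
+|\Delta_i|\big(\|\zeta_i\|_T+\|z_i^*-\zeta_i\|_T\big).
\]
Since $\max_i|\Delta_i|=o_p(1)$, the last term can be absorbed on the left, and
$z_i^*-\zeta_i$ is small. It follows that $\ip{u_i^*}{z_i^*}$ is small and, by
Eq.~\eqref{eq:Gamma}, that $\max_i|\ip{z_i^*}{z_i^*}^{-1}|=O_p(1)$. With
Eq.~\eqref{eq:uu}, the residual covariance of the bootstrap regression is
\[
\ip{u_i^*}{u_i^*}-\ip{u_i^*}{z_i^*}\ip{z_i^*}{z_i^*}^{-1}\ip{z_i^*}{u_i^*}
\approx\ip{Su_k}{Su_k}.
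\]

\paragraph{(c) The limit}
Sum over $i$ and subtract the $\sigma$-block of Eq.~\eqref{eq:lin}. This yields
\begin{equation}\label{eq:three}
\sqrt{NT}(\bar\sigma^*-\bar\sigma)
=\frac1{\sqrt{NT}}\sum_{i,t}(\kappa_i\omega_t-1)\psi^\sigma_{it}+\eta+o_p(1),
\end{equation}
where $\eta=\sqrt{T/N}\sum_i(\kappa_i-1)\sigma_i$ depends only on the draw. If the
$\sigma_i$ are equal, then $\eta=0$ because $\sum_i\kappa_i=N$. Part~(ii) then
follows from Lemma~\ref{lem:boot} with $\nu=3$.

For part~(i), we may pass to a subsequence along which $V_{NT}$ and
$\tilde V_{NT}$ converge. Consider the first coordinate of $\sigma$, with
limiting variance $s^2>0$, and the interval $(-1.3s,1.3s]$. By
Theorem~\ref{th:clt}, its sampling probability tends to $2\Phi(1.3)-1$ for both
$\bar\theta$ and $\tilde\theta$. A shift can only lower the probability that a
centered normal variable lies in a symmetric interval. By Eq.~\eqref{eq:three}
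and Lemma~\ref{lem:boot}, the bootstrap probability is therefore at most
$2\Phi(1.3/\sqrt3)-1+o_p(1)$. The Kolmogorov distance of two vectors is at least
that of any coordinate, so it is at least
\[
\Phi(1.3)-\Phi(1.3/\sqrt3)-o_p(1).
\]
The constant is $0.129\ldots>1/8$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:true}}\label{app:true}
We keep the notation of Appendix~\ref{app:false} and drop the index $i$ in
steps (a)--(c). Stars refer to the temporal scheme. If recentering is omitted,
set $\bar S=0$.

\paragraph{(a) True errors and true coefficients}
Define $z_1^0=z_1$ and $z_{t+1}^0=\bA z_t^0+Ju_{\tau(t)}$. With $d_0=0$ and
$\tau(0)=0$, the difference $d=z^0-Sz$ satisfies
\[
d_t=\bA d_{t-1}+\big(z_{\tau(t-1)+1}-z_{\tau(t)}\big).
\]
The bracket vanishes unless $t$ opens a block. So $d$ is a centered linear series
with $\sum_{t,s}|\Lambda_{ts}|\lesssim T^\circ$. It follows that, for every
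linear series $v$,
\begin{equation}\label{eq:dmean}
\EI\ip dv=O(1/b).
\end{equation}
The nonzero brackets involve only the dates $1$, $t_r^\circ+1$ and
$t_r^\circ+b+1$. By Young's inequality,
\begin{equation}\label{eq:dsize}
\varepsilon(d)^2\lesssim\frac1T\,\#\{(r_1,r_2):t^\circ_{r_1}=t^\circ_{r_2}\}
=O_p(1/b),
\end{equation}
since the expected count is at most $T^\circ+2(T^\circ)^2/T$.

Put $w^0=Sw+(d,0,0)$ and $M^0=\EI\ip{w^0}{w^0}$. By Eq.~\eqref{eq:dmean},
$M^0=M+O(1/b)$. We have $\ip{w^0}{w^0}=M^0+R_1+R_2$, where $R_1$ is given by
Eq.~\eqref{eq:R1} and $R_2$ collects the conditionally centered terms containing
$d$. Lemma~\ref{lem:series}(i) shows that $R_2$ is small. Hence $\|w^0\|_T$ and
$\|d\|_T$ are $O_p(1)$ uniformly in $i$.

The blocks $uu$ and $um$ of $M^0$ equal those of $M$. Moreover,
$M^0_{uz}=\EI\ip{Su}{z^0}=O(D)$, because
$z_t^0=\bA^{t-1}z_1+(HSu)_t$ and the errors are white noise. On matrices with a
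vanishing $uz$-block, $g$ depends only on the blocks $uu$ and $um$. Thus
Eq.~\eqref{eq:D} gives
\begin{equation}\label{eq:center}
g(M^0)=g(M)+O(D)\approx g(M).
\end{equation}

\paragraph{(b) Estimated coefficients and recentering}
Write the bootstrap sample in terms of the true $A$, as $y^*=Az^*+Su+e$. Then
$z^*=z^0+He$, and \textbf{Steps~3} and \textbf{4} give
\[
e=\Delta(z^*-Sz)-\bar Su+\Delta\bar Sz
=\Delta d+\Delta He-\bar Su+\Delta\bar Sz .
\]
Absorbing $\Delta He$ on the left shows that $e$ is small, and therefore
$e\approx\Delta d-\bar Su$. Just as in Eq.~\eqref{eq:g},
\[
\widehat\theta^\dagger-\theta_i=g(\ip{w^*}{w^*})-g(M),\qquad
w^*=w^0+(He,e,0).
\]
Expand $\ip{w^*}{w^*}$. The square of $(He,e,0)$ is negligible. The cross terms
arising from $\bar Su$ are absent without recentering. With recentering, $w^0$ is
centered by hypothesis, so they are negligible by Lemma~\ref{lem:series}(ii).

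The cross terms arising from $\Delta d$ are linear in the entries of $\Delta$.
Their coefficients are entries of $\ip v{w^0}$, where $v=(HGd,Gd,0)$ and $G$ is a
fixed matrix with a single unit entry. The bounds \eqref{eq:dmean} and
\eqref{eq:dsize} hold for $v$ too. By Lemma~\ref{lem:series}(i), each coefficient
is thus its conditional mean, which is $O(1/b)$, plus a small array. As $\Delta$
is small, we obtain
\begin{equation}\label{eq:Mstar}
\ip{w^*}{w^*}\approx M^0+R_1+R_2+B(\Delta),
\end{equation}
where $B$ is a linear map of norm $O(1/b)$ determined by the draw.

\paragraph{(c) Linearization}
Expand $g$ around $M^0$. Eqs.~\eqref{eq:center} and \eqref{eq:Mstar} give
\[
\widehat\theta^\dagger-\theta_i\approx Dg(M)[R_1]
+\underbrace{\big(Dg(M^0)-Dg(M)\big)[R_1]+Dg(M^0)[R_2+B(\Delta^0)]}_{Q_i}.
\]
Here we have replaced $\Delta$ by its linear approximation $\Delta^0$ from
Eq.~\eqref{eq:lin}. The first term equals $T^{-1}\sum_t\omega_t\psi_{it}$.

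\paragraph{(d) Summation over individuals}
For part~(i), set $\kappa_i=1$. In both parts, $\EI Q_i=0$. By
Lemmas~\ref{lem:mom}(i) and \ref{lem:series}(i), the conditional variance of each
entry of $\sqrt{T/N}\sum_i\kappa_iQ_i$ is at most a constant times
\[
\frac1N\sum_i\kappa_i^2\cdot
\Big(\frac1{b^2T}\sum_t\omega_t^2+\varepsilon(d)^2+\frac1{b^2}\Big)=O_p(1/b).
\]
Subtracting Eq.~\eqref{eq:lin}, we arrive at
\[
\sqrt{T/N}\sum_i\kappa_i(\widehat\theta_i^\dagger-\widehat\theta_i)
=\frac1{\sqrt{NT}}\sum_{i,t}\kappa_i(\omega_t-1)\psi_{it}+o_p(1).
\]
It suffices to argue along subsequences on which $V_{NT}\to V$, and then $V$ is
positive definite. Apply Lemma~\ref{lem:boot} with $\nu=1$ for part~(i) and
$\nu=2$ for part~(ii). In both cases the bootstrap distribution function of $X^*$
converges uniformly to $\Phi_V$ in probability. By Theorem~\ref{th:clt} and
P\'olya's theorem, the sampling distribution function has the same uniform limit.
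The last claim follows from the last claim of Theorem~\ref{th:clt}.
\hfill$\square$

\subsection{Auxiliary results}\label{app:aux}
We quote two inequalities (Doukhan, 1994, Section~1.2). Let $X$ and $Y$ be
measurable for $\sigma$-fields with strong mixing coefficient $\alpha$. If they
are real and $1/q_1+1/q_2<1$, then
\begin{equation}\label{eq:dav}
|\Cov(X,Y)|\le8\,\alpha^{1-1/q_1-1/q_2}\|X\|_{q_1}\|Y\|_{q_2}.
\end{equation}
If they are complex and bounded by one, then $|\E XY-\E X\,\E Y|\le16\alpha$.

Put $a=\gamma\delta/(2+\delta)>4$ and $W_{it}=\vc(w_{it}w_{it}'-M_i)$. Inserting
the moving-average representation of $z_{it}$ and grouping terms by their largest
lag gives $W_{it}=\sum_{j\ge0}W_{it}^{(j)}$. Here $W_{it}^{(j)}$ has mean zero, is
a function of $x_{i,t-j},\ldots,x_{it}$, and satisfies
$\|W_{it}^{(j)}\|_{4+2\delta}\lesssim\rho^j$.

\begin{lemma}[Moment bounds]\label{lem:mom}
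For nonrandom weights, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|\Cov(W_{n_1},W_{n_2})|\lesssim(1+\dist(n_1,n_2))^{-a}$, and hence
$\Var(\sum_nc_n'W_n)\lesssim\sum_n|c_n|^2$. The same holds with $x$ in place of
$W$.
\item There is $\rho_1<1$ such that, for every finite set of sites $U$,
\[
\Big\|\sum_{n\in U}c_n'W_n^{(j)}\Big\|_4
\lesssim\rho_1^j\,(\#U)^{1/2}\max_n|c_n|.
\]
\item If $\xi,\zeta$ are coordinates of $x-\E x$ and $q$ is absolutely summable,
then $\Var(\sum_{i,s,t}q_{ist}\xi_{is}\zeta_{it})\lesssim\sum_{i,s,t}q_{ist}^2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:mom}:}
Take up to four mean-zero variables, bounded in $L^{4+2\delta}$, each depending
on $x$ at one site and its $j$ predecessors in time. Split their sites into two
groups at distance $r$. The covariance of the products over the two groups is
\begin{equation}\label{eq:gap}
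O\big((1+j)^{a+1}(1+r)^{-a}\big).
\end{equation}
For $r\le j$, this is H\"older's inequality. For $r>j$, use Eq.~\eqref{eq:dav}
with exponent $\delta/(2+\delta)$, together with
$\alpha\lesssim(1+j)(r-j)^{-\gamma}$ and $1+r\le2(1+j)(r-j)$. Summing over the
lags gives the covariance bound in (i). These covariances are summable over
$n_2$, so the variance bound follows from
$2|c_{n_1}||c_{n_2}|\le|c_{n_1}|^2+|c_{n_2}|^2$.

Call the largest distance over all splittings of four sites their \textit{gap}.
If the gap is $r$, the fourth cumulant also obeys the bound \eqref{eq:gap}.
Indeed, the fourth moment factorizes over the best splitting up to such a term.
The factorized term either vanishes or cancels one of the three pairings in the
cumulant, and every other pairing contains a covariance across the splitting.
Note also that sites with gap at most $r$ lie within $3r$ of each other.

For (ii), at most $O((\#U)^2(1+r)^4)$ quadruples in $U$ have gap at most $r$:
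choose two sites freely and the other two near the first. Since $a>4$, summation
over dyadic ranges of $r$ bounds the fourth cumulant of the sum by a multiple of
$\rho^{4j}(1+j)^{a+1}(\#U)^2\max_n|c_n|^4$. The fourth moment is this cumulant
plus three times the squared variance, which proves (ii).

For (iii), $\Cov(\xi_{is}\zeta_{it},\xi_{i_1s_1}\zeta_{i_1t_1})$ is a fourth
cumulant plus two products of covariances. Fix $(i,s,t)$. Only $O((1+r)^3)$
triples $(i_1,s_1,t_1)$ give a gap of at most $r$, so the cumulants have a
bounded absolute sum. By (i), so do the products. Conclude as in (i).
\hfill$\square$

\begin{lemma}[CLT for weighted sums]\label{lem:clt}
Let $Z=(NT)^{-1/2}\sum_nc_n'W_n$, where the sum runs over the sample. Uniformly
over nonrandom weights with $\max_n|c_n|\le(\log T)^3$,
\[
\E e^{\mathrm iZ}-e^{-\Var(Z)/2}\to0.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:clt}:}
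We suppress powers of $\log T$. Cut the time axis into alternating long and short
intervals of lengths $\lceil T^{7/8}\rceil$ and $\lceil T^{3/4}\rceil$, the last
one possibly incomplete. There are $q=O(T^{1/8})$ long ones. Delete the short
intervals and all terms $W_n^{(j)}$ with $j>T^{3/4}/2$. By
Lemma~\ref{lem:mom}(ii), this changes $Z$ by $O(T^{-1/16})$ in $L^4$, so it
changes both terms of the claim by $o(1)$. What remains is $Z_1+\ldots+Z_q$, with
one summand per long interval and $\|Z_r\|_4=O(T^{-1/16})$.

The variables $Z_r$ and $(Z_1,\ldots,Z_{r-1})$ depend on sets of $O(T^2)$ sites
at distance at least $T^{3/4}/2$. Their mixing coefficient is
$O(T^{2-3\gamma/4})=O(1/T)$, as $\gamma>4$. The two quoted inequalities give
\[
\Big|\E e^{\mathrm i\sum_rZ_r}-\prod_r\E e^{\mathrm iZ_r}\Big|=O(q/T),\qquad
\Big|\Var\sum_rZ_r-\sum_r\Var Z_r\Big|=O(q^2T^{-1/2}).
\]
Finally, Taylor's theorem gives
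$|\E e^{\mathrm iZ_r}-e^{-\Var(Z_r)/2}|=O(T^{-3/16})$, and $qT^{-3/16}\to0$.
\hfill$\square$

\begin{lemma}[Bootstrap law of weighted sums]\label{lem:boot}
Let $c_{it}$ be $\omega_t-1$, $\kappa_i(\omega_t-1)$ or $\kappa_i\omega_t-1$, and
let $\nu=1,2,3$ respectively. Assume (B1) and, in the last two cases, (B2). Let
$\psi$ stand for any fixed subvector of $\psi$ whose block of $V_{NT}$ tends to a
positive definite $V$. Suppose
\[
X^*=Z+\eta+o_p(1),\qquad Z=(NT)^{-1/2}\sum_nc_n\psi_n,
\]
where $\eta$ depends only on the draw. Then
$P^*(X^*\le x)-E^*\Phi_{\nu V}(x-\eta)\pto0$ for every $x$. If $\eta=0$, the
convergence is uniform in $x$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:boot}:}
\textit{The weights.} By Eq.~\eqref{eq:exp}, all moments of $c_n$ are bounded,
and $\max_n|c_n|=O_p(\log^2T)$. The counts $\omega_t$ and $\omega_{t+1}$ differ
only if a block ends at $t$ or starts at $t+1$, which has probability $O(1/b)$.
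The same argument applies to $\kappa$. Hence
\begin{equation}\label{eq:near}
\sup_n\|c_{n+h}-c_n\|_2\to0\quad\text{for each fixed }h\in\mathbb Z^2,
\end{equation}
where both sites lie in the sample.

If $s,t\in[b,T-b]$ and $|s-t|\ge b$, no block covers both dates, and each
untrimmed block covers each date with probability $b/(T-b+1)$. The trimmed block
covers them with probability $o(1)$. Since $T^\circ\to\infty$ and
$T^\circ b/T\to1$, the pair $(\omega_s,\omega_t)$ tends to two independent
Poisson variables of mean one, uniformly in such $s,t$. The same holds for the
counts $\kappa$ at circular distance at least $b_{(i)}$, and these are
independent of $\omega$. A Poisson variable of mean one has second moment two.
Thus, for all but a vanishing fraction of pairs $(n_1,n_2)$, the mixed moments of
$(c_{n_1},c_{n_2})$ tend uniformly to those of two independent variables with
mean zero and variance $\nu$.

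\textit{The conditional covariance.} Let
$G_{n_1n_2}=\Cov(\psi_{n_1},\psi_{n_2})$ and $G_n=\sum_{n_2}G_{nn_2}$. The $G_n$
are bounded and their average tends to $V$. By Eq.~\eqref{eq:near},
Lemma~\ref{lem:mom}(i) and dominated convergence,
\[
\EI ZZ'=\frac1{NT}\sum_{n_1,n_2}c_{n_1}c_{n_2}G_{n_1n_2}
=\frac1{NT}\sum_nc_n^2G_n+o_p(1).
\]
The moment convergence above shows that $(NT)^{-1}\sum_n(c_n^2-\nu)G_n\to0$ in
$L^2$. So $\EI ZZ'\pto\nu V$. Now take a second, independent draw, and mark its
quantities with $\bullet$. The same argument, with $c_nc_n^\bullet$ in place of
$c_n^2-\nu$, shows that the covariance of $Z$ and $Z^\bullet$ given both draws
tends to zero in probability.

\textit{The conditional law.} Given both draws, Lemma~\ref{lem:clt} applies to
any fixed linear combination of $Z$ and $Z^\bullet$ with probability tending to
one. By the theorems of L\'evy and P\'olya, the distribution function of
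$(Z,Z^\bullet)$ given both draws therefore converges uniformly, in probability,
to that of two independent $\mathcal N(0,\nu V)$ vectors. Put
$Y=\mathbf 1\{Z\le x-\eta\}-\Phi_{\nu V}(x-\eta)$. Conditioning first on the data
and then on both draws gives
\[
\E\big[(E^*Y)^2\big]=\E[YY^\bullet]\to0.
\]
This is the claim for $Z+\eta$. By Markov's inequality, the remainder exceeds any
fixed $\epsilon>0$ with $P^*$-probability $o_p(1)$, and it can be discarded
because $\Phi_{\nu V}$ is uniformly continuous. For $\eta=0$, monotonicity and a
finite grid give uniformity in $x$. \hfill$\square$

\begin{lemma}[Inner products of linear series]\label{lem:series}
Let $v$ and $\tilde v$ be linear series, with $v$ centered.
\begin{enumerate}[label=(\roman*)]
\item For weights $a_i$ determined by the draw, each entry of
$\sum_ia_i\ip{v_i}{\tilde v_i}$ has variance
$O(\varepsilon(v)^2T^{-1}\sum_ia_i^2)$ given the draw.
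\item If $\tilde v$ is flat and $\varepsilon(v)=O_p(1)$, then
$\ip{v_i}{\tilde v_i}$ is negligible.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:series}:}
Put $\ell_{is}=\sum_t|\Lambda_{its}|$ for the coefficients of $v$. Each entry of
$\ip{v_i}{\tilde v_i}$ is a sum of boundedly many forms
$\sum_{s,t}q_{ist}\xi_{is}\zeta_{it}$, where $\xi$ and $\zeta$ are coordinates of
$x$, $\E\xi_{is}=0$, and $\sum_t|q_{ist}|\lesssim\ell_{is}/T$. Split $\zeta$ into
its mean and its centered part. Parts (i) and (iii) of Lemma~\ref{lem:mom} bound
the two resulting variances by a multiple of $\sum_{i,s}a_i^2\ell_{is}^2/T^2$.
This proves (i).

In (ii), $\zeta$ has mean zero as well, and
$|q_{ist}|\lesssim T^{-2}\ell_{is}\mathbf 1\{1\le t\le T\}$. By
Lemma~\ref{lem:mom}(iii), the conditional variance is $O(\varepsilon(v)^2/T^2)$.
By Lemma~\ref{lem:mom}(i), the conditional mean is
$O(T^{-2}\sum_s\ell_{is})=O(1/T)$. Hence
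$\EI|\ip{v_i}{\tilde v_i}|\lesssim(1+\varepsilon(v))/T$ uniformly in $i$.
\hfill$\square$

\end{document}
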